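# Bregman Proximal Minimization with Vanishing Errors and No Descent Test

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the inexact Bregman proximal method for a closed proper convex function on $\mathbb R^n$, with stepsizes of divergent sum and $\epsilon_k$-subgradient errors. We show that $\epsilon_k\to0$ alone makes the objective values converge to their infimum over the domain of the kernel, provided that the kernel is separable or belongs to a larger class defined below. For nonincreasing errors, the efficiency estimate known under a descent test then holds without the test, with the error term multiplied by a constant. The best constant is of order $n$ for the quadratic kernel, and lies between $2^{\lfloor n/2\rfloor}-1$ and $n^{O(n)}$ for the Shannon and Burg entropies. In contrast, if the closure of the kernel's domain is not locally polyhedral, vanishing errors fail for some objective and stepsizes. For prescribed stepsizes, positive errors and bounds on ascent, we also give a necessary and sufficient condition for the values to converge with all kernels.

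**Key words.** Convex programming, proximal methods, Bregman functions, $B$-functions, inexact minimization, last iterate.

## 1 Introduction

Let $f$ and $h$ be closed proper convex functions on $\mathbb R^n$ whose effective domains $C_f$ and $C_h$ meet. Our subject is the problem
$$f_*=\inf\{f(x):x\in C_h\}, \tag{1.1}$$
where explicit constraints are absorbed in $f$, and $h$ is called the *kernel*. The *Bregman proximal minimization* (BPM) method [CeZ92, ChT93, Eck93] obtains $x^k$ by minimizing $f+D_{k-1}/c_k$. Here $c_k>0$ is a stepsize and $D_k(x)=h(x)-h(x^k)-\langle\gamma^k,x-x^k\rangle$ with $\gamma^k\in\partial h(x^k)$. The inexact version of Kiwiel [Kiw95] only requires
$$(\gamma^{k-1}-\gamma^k)/c_k\in\partial_{\epsilon_k}f(x^k). \tag{1.2}$$

Let $s_l=\sum_{k=1}^lc_k\to\infty$. The main theorem of that paper [Kiw95, Thm 4.6] assumes that every step passes a *descent test*. It rests on the estimate
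$$f(x^l)-f(x)\le\Big[D_0(x)+\sum_{k=1}^lc_k\epsilon_k\Big]\Big/s_l, \tag{1.3}$$
which gives $f(x^k)\to f_*$ if $\epsilon_k\to0$, or just $\sum_{k\le l}c_k\epsilon_k/s_l\to0$. The test needs values of $f$, which multiplier methods do not have. Without it, [Kiw95, Thm 5.2] requires $\sum_{k\le l}s_k\epsilon_k/s_l\to0$. For constant stepsizes and nonincreasing errors this means $k\epsilon_k\to0$.

The later results known to us keep this gap. In [AuT06, Thm 2.1], $\epsilon_k\to0$ yields only $\liminf_kf(x^k)=f_*$, and convergence is obtained when $\sum_k\epsilon_k<\infty$. The estimate of [YaT22, Thm 3.1] also weights the ascent at each step by the accumulated stepsize. The recent papers [CFS26, DMT26] address other questions, namely convergence of iterates and rates for barrier kernels.

We determine when the descent test is needed.

1. For arbitrary kernels and positive errors, we find the exact worst case of the method under any prescribed bounds on ascent, and a necessary and sufficient condition for $f(x^k)\to f_*$ (Theorem 4.5). This strengthens the statements on objective values in both theorems of Kiwiel. The worst case is approached by a linear program in $\mathbb R^2$.
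2. For *colourable* kernels (§2), which include all separable ones, the test can be dropped and $\epsilon_k\to0$ suffices (Theorem 5.4). No compactness, continuity, strong convexity or lower bound on the stepsizes is assumed. For nonincreasing errors, (1.3) survives with the error sum multiplied by a constant.
3. Vanishing errors fail, for a suitable objective and stepsizes, with *every* kernel for which $\operatorname{cl}C_h$ is not locally polyhedral (Theorem 6.3). The constant in item 2 is linear in $n$ for the quadratic kernel, but at least exponential for every kernel on the orthant (Theorem 6.5).

Our sufficient condition for arbitrary kernels compares the last iterate with earlier ones. This device comes from work on subgradient methods [ShZ13, ZaG25, LiZ24], where it costs a logarithmic factor that is unavoidable in high dimension [HLPR19]. Beretta et al. [BCCP26] showed that for the Euclidean subgradient method with a constant stepsize and a Lipschitz objective, this factor can be replaced by one of the order of the dimension. That is the closest precedent for item 2, and our bound for the quadratic kernel is its proximal counterpart. Polyhedrality enters the theory of Bregman functions for a different reason in [Pau23].

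Classes of kernels are introduced in §2 and the method in §3. Arbitrary kernels are treated in §4, vanishing errors in §5, and negative results in §6. Multiplier methods are the topic of §7. Two combinatorial proofs are deferred to the Appendix.

We use the notation of [Roc70]. Thus $\delta_C$ and $\sigma_C$ are the indicator and support functions of $C$, and $p\in\partial_\epsilon f(x)$ means $f\ge f(x)+\langle p,\cdot-x\rangle-\epsilon$. A *box* is a product of compact nondegenerate intervals. Our iteration index is one less than that of [Kiw95].

## 2 Classes of kernels

Let $G_h$ be the graph of $\partial h$. For $w=(x,\gamma)\in G_h$, put $D_w(z)=h(z)-h(x)-\langle\gamma,z-x\rangle\ge0$. For $w'=(x',\gamma')\in G_h$, expansion gives the three-point identity of [ChT93]:
$$D_{w'}(z)=D_w(z)+D_{w'}(x)+\langle\gamma'-\gamma,x-z\rangle. \tag{2.1}$$
Let $D^\flat(z,x)$ and $D^\sharp(z,x)$ be the infimum and supremum of $D_{(x,\gamma)}(z)$ over $\gamma\in\partial h(x)$.

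**Definition 2.1** ([Kiw95, Def. 2.1]). A kernel $h$ is a *$B$-function* if it is strictly convex and continuous on $C_h$, and the following hold for all $x\in C_h$ and $\alpha\in\mathbb R$.

- (i) The set $\{y:\partial h(y)\neq\emptyset,\ D^\flat(x,y)\le\alpha\}$ is bounded.
- (ii) If points $y^k$ of this set converge to $y^*\in C_h\setminus\{x\}$, then $D^\sharp(y^*,y^k)\to0$.

**Definition 2.2.** We call $h$ a *ridge kernel with $m$ terms* if $h(x)=\sum_{r=1}^m\psi_r(\langle a^r,x\rangle)$, where each $\psi_r$ is closed proper convex on $\mathbb R$, and some $\bar x$ satisfies $\langle a^r,\bar x\rangle\in\operatorname{ri}C_{\psi_r}$ for all $r$.

Every separable kernel is a ridge kernel with $n$ terms. This covers all of [Kiw95, Exs 2.7], in particular the Shannon entropy $\sum_ix_i\ln x_i$ and the Burg entropy $-\sum_i\ln x_i$. Logarithmic barriers of polyhedra are also ridge kernels.

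**Definition 2.3.** We call $h$ *$\chi$-colourable* if $G_h\times G_h$ can be coloured with $\chi<\infty$ colours so that
$$\langle\gamma''-\gamma',x'-x\rangle\ge0 \tag{2.2}$$
whenever $(w,w')$ and $(w',w'')$ have the same colour. Here $w=(x,\gamma)$, and likewise for $w'$ and $w''$.

**Lemma 2.4.**

- (a) Every kernel on $\mathbb R$ is $2$-colourable.
- (b) If there is $\theta>0$ with $\langle\gamma'-\gamma,x'-x\rangle\ge\theta|\gamma'-\gamma||x'-x|$ for all $w,w'\in G_h$, then $h$ is colourable.
- (c) Let $h=\sum_{r=1}^mh_r\circ A_r$, where $A_r$ is linear, $h_r$ is $\chi_r$-colourable, and some $\bar x$ has $A_r\bar x\in\operatorname{ri}C_{h_r}$ for all $r$. Then $h$ is $\prod_r\chi_r$-colourable.

*Proof.* (a) Use one colour if $x'\ge x$ and $\gamma'\ge\gamma$. Use the other in the remaining case, where monotonicity gives $x'\le x$ and $\gamma'\le\gamma$.

(b) Split the unit sphere into finitely many sets of diameter at most $\theta$. Colour $(w,w')$ by the set containing $e=(x'-x)/|x'-x|$, with an extra colour for $x'=x$. For the extra colour (2.2) is trivial. Otherwise let $e'$ be the direction of $x''-x'$. Then $\langle\gamma''-\gamma',e\rangle\ge\langle\gamma''-\gamma',e'\rangle-\theta|\gamma''-\gamma'|\ge0$.

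(c) By [Roc70, Thms 23.8–23.9], we may fix for each $w\in G_h$ a decomposition $\gamma=\sum_rA_r^Tg_r$ with $g_r\in\partial h_r(A_rx)$. Use the tuple of the $m$ resulting colours, and add the inequalities (2.2). □

Thus ridge kernels are colourable. So are strongly convex functions on $\mathbb R^n$ with Lipschitz gradients, and their sums with ridge kernels.

## 3 The inexact BPM method

The following conditions are in force throughout.

**Assumption 3.1.**

- (i) $f$ and $h$ are closed proper convex, and $C_f\cap C_h\ne\emptyset$.
- (ii) $c_k>0$ for $k\ge1$, $s_0=0$ and $s_l\to\infty$.
- (iii) $\epsilon_k\ge0$ for $k\ge1$.

A *run* is a sequence $(x^k,\gamma^k)\in G_h$, $k\ge0$, with $x^0\in C_f$ and
$$p^k:=(\gamma^{k-1}-\gamma^k)/c_k\in\partial_{\epsilon_k}f(x^k),\qquad k\ge1. \tag{3.1}$$
A *finite run* satisfies the same conditions for $k\le l$. We write $f_k=f(x^k)$. Since $x^k\in C_f\cap C_h$, we have $f_*\le f_k<\infty$. Conditions under which runs exist are given in [Kiw95, Lem. 3.3].

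Given *allowances* $b_k\in[0,\infty]$, one may impose either of the tests
$$f_k\le f_{k-1}+b_k, \tag{3.2}$$
$$f_k+D_{k-1}(x^k)/c_k\le f_{k-1}+b_k. \tag{3.3}$$
The second implies the first. Kiwiel's descent test is (3.3) with $b_k\equiv0$, and $b_k\equiv\infty$ means that no test is made.

**Lemma 3.2** (cf. [Kiw95, Lems 4.1 and 5.1]). For every run, $x\in C_f\cap C_h$ and $0\le j<i$,
$$0\le D_i(x)\le D_j(x)+\sum_{k=j+1}^ic_k[f(x)-f_k+\epsilon_k]. \tag{3.4}$$
In particular, $f_k\le f_{k-1}+\epsilon_k$.

*Proof.* By (2.1) and (3.1),
$$D_k(x)+D_{k-1}(x^k)-D_{k-1}(x)=c_k\langle p^k,x-x^k\rangle\le c_k[f(x)-f_k+\epsilon_k].$$
Drop $D_{k-1}(x^k)\ge0$ and sum. For the last claim take $x=x^{k-1}$, $j=k-1$ and $i=k$. □

## 4 Convergence for arbitrary kernels

Fix $l\ge1$. Put $v^l_l=0$ and define, backwards for $j=l-1,\dots,1$,
$$v^l_j=\min\Big\{v^l_{j+1}+b_{j+1},\ \min_{j<i\le l}A^l_{ji}\Big\},\qquad A^l_{ji}=\frac1{s_i-s_j}\sum_{k=j+1}^ic_k(v^l_k+\epsilon_k). \tag{4.1}$$
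Define $A^l_{0i}$ by the same formula, and let
$$W_l(\Delta)=\min_{1\le i\le l}\{A^l_{0i}+\Delta/s_i\},\qquad\Delta\ge0. \tag{4.2}$$
These nonnegative numbers depend only on the stepsizes, errors and allowances.

**Lemma 4.1.** Every run obeying (3.2) satisfies $f_l-f(x)\le W_l(D_0(x))$ for all $x\in C_f\cap C_h$.

*Proof.* We show $f_l-f_j\le v^l_j$ by backward induction on $j$. Suppose it holds for all larger indices. Then (3.2) gives $f_l-f_j\le v^l_{j+1}+b_{j+1}$. Also, (3.4) with $x=x^j$ gives $0\le\sum_{k=j+1}^ic_k(f_j-f_l+v^l_k+\epsilon_k)$, that is, $f_l-f_j\le A^l_{ji}$. This completes the induction. In the same way, (3.4) with $j=0$ gives $f_l-f(x)\le A^l_{0i}+D_0(x)/s_i$. □

The relevant condition is therefore
$$\lim_{l\to\infty}W_l(\Delta)=0\quad\text{for every }\Delta\ge0. \tag{4.3}$$

**Lemma 4.2.**

- (i) If $b_k\equiv0$, then (4.3) holds iff $\liminf_l\sum_{k\le l}c_k\epsilon_k/s_l=0$.
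- (ii) If $b_k\ge\epsilon_k$ for all $k$, then (4.3) holds iff $E_l:=\sum_{k=1}^lc_k\epsilon_k/(s_l-s_{k-1})\to0$.
- (iii) If $c_k$ is constant and $\epsilon_k$ is nonincreasing, then $E_l\to0$ iff $\epsilon_k\ln k\to0$.

*Proof.* (i) Here $v^l_j=0$, so $W_l(\Delta)=\min_{i\le l}(\Delta+\sum_{k\le i}c_k\epsilon_k)/s_i$. Now use $s_i\to\infty$.

(ii) Let $e_j=\sum_{k=j+1}^lc_k\epsilon_k/(s_l-s_{k-1})$. Then $0\le e_j-e_{j+1}\le b_{j+1}$ and
$$c_k(e_k+\epsilon_k)=(s_l-s_{k-1})e_{k-1}-(s_l-s_k)e_k.$$
Summation gives
$$\sum_{k=j+1}^ic_k(e_k+\epsilon_k)=(s_i-s_j)e_j+(s_l-s_i)(e_j-e_i).$$
The last term is nonnegative and vanishes for $i=l$. Hence $v^l_j=e_j$ by induction, and $E_l\le W_l(\Delta)\le E_l+\Delta/s_l$.

(iii) We have $\epsilon_l\ln l\le E_l\le\frac2l\sum_{k\le l/2}\epsilon_k+\epsilon_{\lceil l/2\rceil}(1+\ln l)$. □

To prove necessity, we first find objective values compatible with (3.2) and (3.4), and then build a kernel that produces them. Call a nonnegative sequence $\{u_k\}_{k\ge1}$ *$\Delta$-admissible* if
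$$u_k\le u_{k-1}+b_k\qquad(k\ge2), \tag{4.4a}$$
$$\textstyle\sum_{k=j+1}^ic_k(u_j-u_k+\epsilon_k)\ge0\qquad(1\le j<i), \tag{4.4b}$$
$$\textstyle\sum_{k=1}^ic_k(u_k-\epsilon_k)\le\Delta\qquad(i\ge1). \tag{4.4c}$$
The next lemma is proved in the Appendix.

**Lemma 4.3.** For each $l$ there is a $\Delta$-admissible sequence with $u_l=W_l(\Delta)$. If $W_l(\Delta)\not\to0$, there is one with $\limsup_ku_k>0$.

**Lemma 4.4.** Let $\epsilon_k>0$ for all $k$, let $\{u_k\}$ be $\Delta$-admissible, and let $0<\eta\le1$. Put $f(x)=x_1+\delta_{\mathbb R^2_+}(x)$ and $\bar x=(\eta,1)$. Then there are a $B$-function $h$, whose domain is the open positive quadrant, and a run obeying (3.3), such that $f_k\ge u_k$ for all $k\ge1$ and $D_0(\bar x)\le\Delta+\eta$.

*Proof.* Set $u_0=u_1$, so that (4.4a) holds for $k=1$ and (4.4b) for $j=0$. Let $\rho_k=\eta2^{-k}$ and $\tilde u_k=u_k+\rho_k$. Choose $1=t_0<t_1<\cdots$ growing so fast that
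$$\frac{\epsilon_kt_{k-1}}{t_k}\le\frac{\rho_k}3,\qquad t_k\ge\tilde u_k+\frac1{\tilde u_k},\qquad\frac{\epsilon_it_k}{2t_i}\ge\tilde u_k-\tilde u_i+\epsilon_i\quad(1\le i<k). \tag{4.5}$$
Put $x^k=(\tilde u_k,t_k)$ and $p^k=(1,-\epsilon_k/t_k)$. Then $p^k\in\partial_{\epsilon_k}f(x^k)$. Define affine functions by $L_0=0$ and
$$L_k(x)-L_{k-1}(x)=c_k\big[\tilde u_k-x_1-\epsilon_k+\epsilon_kx_2/t_k+\rho_k/3\big]. \tag{4.6}$$
Their gradients $\gamma^k$ satisfy $\gamma^{k-1}-\gamma^k=c_kp^k$.

Let $j<i$. By (4.4b), (4.5) and $\rho_j\ge2\rho_k$ for $k>j$,
$$L_j(x^j)-L_i(x^j)\ge\sum_{k=j+1}^ic_k(\rho_j-\rho_k-2\rho_k/3)>0.$$
At $x=x^i$, the right side of (4.6) equals $c_i\rho_i/3$ for $k=i$, and is at least $c_k\epsilon_kt_i/(2t_k)$ for $k<i$. Hence the gaps $g_{ji}=L_i(x^i)-L_j(x^i)$ are positive for all $i\ne j$, and $\liminf_ig_{ji}/t_i>0$ for each $j$.

Let $D_B(x,y)=\sum_{r=1}^2[x_r/y_r-1-\ln(x_r/y_r)]$ be the Burg distance, equal to $\infty$ unless $x>0$. By (4.5), $D_B(x^i,x^j)=O(t_i)$ for fixed $j$. So we can choose $\eta_j>0$ with
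$$\eta_jD_B(x^i,x^j)<g_{ji}\quad(i\ne j),\qquad\eta_jD_B(\cdot,x^j)\le\eta\ \text{ on }[\eta/(j+1),j+1]^2.$$
Define $h_j=L_j+\eta_jD_B(\cdot,x^j)$ and $h=\sup_{j\ge0}h_j$.

For $x>0$, (4.4c), (4.5) and (4.6) give
$$L_i(x)\le\Delta+\sum_{k=1}^ic_k\big[\rho_k(4+x_2)/3-x_1\big].$$
Therefore $h(\bar x)\le\Delta+\eta$, and $h_i\to-\infty$ uniformly on compact subsets of the open quadrant. On such sets $h$ is a maximum of finitely many smooth strictly convex functions. Thus $h$ is closed, its domain is the open quadrant, and it is strictly convex and continuous there.

At $x^i$ only $h_i$ is active, so $h(x^i)=L_i(x^i)$ and $\partial h(x^i)=\{\gamma^i\}$. We have obtained a run with $f_k=\tilde u_k$ and $D_0=h$. Since $D_{k-1}(x^k)=c_k\rho_k/3$ and $\rho_{k-1}=2\rho_k$, (4.4a) implies (3.3).

It remains to check Definition 2.1. Condition (ii) holds because $C_h$ is open, so that subgradients are locally bounded. For (i), let $D^\flat(x,y)\le\alpha$. The set $\partial h(y)$ is the convex hull of the active gradients, so some $j$ active at $y$ satisfies
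$$[h(x)-h_j(x)]+\eta_jD_B(x,y)\le\alpha.$$
Both terms are nonnegative. The first is at most $\alpha$ for only finitely many $j$, and for each such $j$ the second confines $y$ to a bounded set. □

**Theorem 4.5.** Fix $\{c_k\}$, $\{\epsilon_k\}$ and $\{b_k\}$.

- (a) If (4.3) holds, then $f_k\to f_*$ for all $n$, $f$, $h$ and every run obeying (3.2).
- (b) Suppose that all $\epsilon_k$ are positive and (4.3) fails. Then for $f(x)=x_1+\delta_{\mathbb R^2_+}(x)$ there are a $B$-function $h$ and a run obeying (3.3) with $\limsup_kf_k>f_*=\min f$.
- (c) If all $\epsilon_k$ are positive, Lemma 4.1 is exact. For this $f$ and any $l$, $\Delta$ and $\eta\in(0,1]$, there are a $B$-function, a run obeying (3.3) and a point $\bar x$ with $D_0(\bar x)\le\Delta+\eta$ and $f_l-f(\bar x)\ge W_l(\Delta)-\eta$.

*Proof.* Lemma 4.1 gives $\limsup_kf_k\le f(x)$ for all $x\in C_f\cap C_h$, and $f_k\ge f_*$. This proves (a). For (b) and (c), combine Lemmas 4.3 and 4.4. □

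**Remark 4.6.** With $b_k\equiv0$, part (a) weakens the error condition of [Kiw95, Thm 4.6(a)] from a limit to a lower limit. By (b), no further weakening is possible for positive errors. With no test, (a) contains [Kiw95, Thm 5.2(a)], because $c_k/(s_l-s_{k-1})\le s_k/s_l$. For constant stepsizes and positive nonincreasing errors, the requirement $k\epsilon_k\to0$ is replaced by the exact one, $\epsilon_k\ln k\to0$. In particular, $\epsilon_k\to0$ does not suffice for all $B$-functions on $\mathbb R^2$.

## 5 Convergence under vanishing errors

A single step can raise $f$ by $\epsilon_k$. We now show that, for colourable kernels, any number of steps can raise it only by a fixed multiple of the largest error.

**Definition 5.1.** The *ascent constant* $\kappa(h)\in[0,\infty]$ is the supremum of $(f_l-f_0)/\epsilon$ over all $\epsilon>0$, all closed proper convex $f$, and all finite runs with arbitrary positive stepsizes and errors at most $\epsilon$.

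**Lemma 5.2.** Let $K\ge1$ and let $N\ge1$ be an integer. Suppose a finite run has errors at most $\epsilon>0$ and $f_l>f_0+NK\epsilon$. Then there are indices $k_0<\dots<k_N<k_{N+1}=l$ such that $d(j,i)=D_{k_i}(x^{k_j})$ and $\tau_i=\epsilon(s_l-s_{k_i})$ satisfy
$$d(j,i)\le\tau_j\qquad(j<i), \tag{5.1}$$
$$d(j,i)-d(j,i')>(K-1)(\tau_i-\tau_{i'})\qquad(j<i<i'). \tag{5.2}$$

*Proof.* For $0\le i\le N$, let $\lambda_i=f_0+iK\epsilon$ and let $k_i$ be the last $k\le l$ with $f_k\le\lambda_i$. Then $k_i<l$. Since one step raises $f$ by at most $\epsilon$, we have $k_i>k_{i-1}$. For $j\le i\le N$ and $k>k_i$,
$$f_{k_j}-f_k+\epsilon_k<[1-(i-j)K]\epsilon.$$
Apply (3.4) with $x=x^{k_j}$. The range $k_j<k\le k_i$ gives (5.1), and the range $k_i<k\le k_{i'}$ gives (5.2). □

**Lemma 5.3.**

- (a) If $h$ is $\chi$-colourable, then $\kappa(h)\le2^\chi-1$.
- (b) If $h$ is a ridge kernel with $m$ terms, then $\kappa(h)\le2^m(m+1)^{2m+2}$.
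- (c) If $h=|\cdot|^2/2$, then $\kappa(h)\le2n+2$.

*Proof.* In each case we show that the conclusion of Lemma 5.2 is impossible for suitable $K$ and $N$. This gives $\kappa(h)\le NK$.

(a) Take $K=1$ and $N=2^\chi-1$. We use a labelling argument of Erdős–Szekeres type [ErS35]. Give $(j,i)$, $j<i$, the colour of the corresponding pair in $G_h\times G_h$. Label $i$ by the set of colours of the pairs $(j,i)$ with $j<i$.

There are $2^\chi+1$ indices, so two of them, $i<i'$, share a label. The colour of $(i,i')$ belongs to this label, and hence is the colour of some $(j,i)$. By (2.1) and (2.2), $d(j,i')\ge d(j,i)$, contrary to (5.2).

(b) Part (a) would give a doubly exponential bound. The stated bound is proved in the Appendix.

(c) Take $K=2$ and $N=n+1$. For $j<i\le N$, (5.1) and (5.2) give
$$\langle x^{k_j}-x^l,x^{k_i}-x^l\rangle=d(j,N+1)+d(i,N+1)-d(j,i)<0.$$
But $\mathbb R^n$ does not contain $n+2$ vectors with pairwise negative inner products. □

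Our main result follows. It assumes neither (3.2) nor (3.3).

**Theorem 5.4.** Suppose $\kappa=\kappa(h)<\infty$, as is the case for every colourable kernel, and consider any run.

- (a) For all $l\ge1$ and $x\in C_f\cap C_h$,
$$f_l-f(x)\le\Big[D_0(x)+(\kappa+1)\sum_{k=1}^lc_k\max_{k\le i\le l}\epsilon_i\Big]\Big/s_l. \tag{5.3}$$
- (b) If $\{\epsilon_k\}$ is bounded, then $\limsup_kf_k\le f_*+(\kappa+1)\limsup_k\epsilon_k$. In particular, $\epsilon_k\to0$ implies $f_k\to f_*$.
- (c) Let $\epsilon_k\to0$ and $f_*=\inf f$. Then every limit point of $\{x^k\}$ minimizes $f$. If $\operatorname{Arg\,min}f$ is nonempty and bounded, the distance from $x^k$ to it tends to zero. If it is empty, $|x^k|\to\infty$.
- (d) Let $\epsilon_k\to0$ and $\sum_kc_k\epsilon_k<\infty$. If $h$ is a $B$-function and (1.1) has a solution, then $\{x^k\}$ converges to a solution.

*Proof.* (a) The iterates from $k$ to $l$ form a finite run, so $f_l\le f_k+\kappa\max_{k\le i\le l}\epsilon_i$. By (3.4), $\sum_{k\le l}c_k[f_k-f(x)-\epsilon_k]\le D_0(x)$. Combine the two.

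(b) Bound the maximum in (5.3) by $\sup_{i\ge k}\epsilon_i$, which decreases to $\limsup_k\epsilon_k$. Let $l\to\infty$, and take the infimum over $x$.

(c) Use (b) and the closedness of $f$. If $\operatorname{Arg\,min}f$ is nonempty and bounded, all level sets of $f$ are bounded [Roc70, Cor. 8.7.1].

(d) By [Kiw95, Thm 5.2(b)], the conclusion holds for any run such that $h$ is a $B$-function, (1.1) has a solution, $\sum_kc_k\epsilon_k<\infty$ and $f_k\to f_*$. Part (b) supplies the last condition. □

**Remark 5.5.** For nonincreasing errors, (5.3) is (1.3) with the error sum multiplied by $\kappa+1$. Taking $x=x^0$ and constant errors shows that no factor below $\kappa(h)$ is valid. Thus an estimate of this form holds for a kernel iff $\kappa(h)<\infty$.

For example, let $h$ be separable, $c_k\equiv1$ and $\epsilon_k=k^{-a}$ with $0<a<1$. Then $f_l-f(x)=O(l^{-a})$ for each $x\in C_f\cap C_h$, whereas the conditions of [Kiw95, Thm 5.2] and [AuT06] do not give convergence of the values.

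## 6 Curved domains and lower bounds

Our examples make $\gamma^k$ very large and then shrink it while turning its direction. The iterates follow the boundary of $C_h$, climbing as they go.

**Lemma 6.1.** Let $P=\operatorname{cl}C_h$ be compact, and let $f$ be bounded on $C_f=P$. Let $\nu:[0,1]\to\mathbb R^n$ be continuous, and put $F(t)=\operatorname{Arg\,max}_P\langle\nu(t),\cdot\rangle$. Suppose that, for every $t$, $f|_P$ is continuous at the points of $F(t)$ and varies by at most $\epsilon$ on $F(t)$. Then for each $\zeta>0$ there is a finite run with $c_k\ge1$, errors $\epsilon+\zeta$, and $\operatorname{dist}(x^k,F(k/l))\le\zeta$ for $0\le k\le l$.

*Proof.* Let $g(t,x)=\sigma_P(\nu(t))-\langle\nu(t),x\rangle$, which is nonnegative and continuous on $[0,1]\times P$. By compactness there is $\eta>0$ such that $f(x)-f(z)\le\epsilon+\zeta/2$ whenever $g(t,x)\le\eta$ and $g(t,z)\le\eta$. Choose $M>0$ with $M\eta\ge\sup_Pf-\inf_Pf$. If $g(t,x)\le\eta$, then
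$$f(z)\ge f(x)-\epsilon-\zeta/2-Mg(t,z)\qquad\forall z\in P.$$
Since $-g(t,z)=\langle\nu(t),z-x\rangle-g(t,x)$, it follows that $p\in\partial_{\epsilon+\zeta}f(x)$ whenever
$$g(t,x)\le\eta,\qquad Mg(t,x)+|p-M\nu(t)|\operatorname{diam}P\le\zeta/2. \tag{6.1}$$

For $R>1$, let $t_k=k/l$, $\gamma^k=R^{l+1-k}\nu(t_k)$ and $c_k=R^{l+2-k}/M$. Let $x^k$ minimize $h-\langle\gamma^k,\cdot\rangle$, which is possible because $C_h$ is bounded. Then $\gamma^k\in\partial h(x^k)$ and
$$p^k=M[\nu(t_{k-1})-\nu(t_k)/R].$$
Fix $l$ so large that $M|\nu(t_{k-1})-\nu(t_k)|\operatorname{diam}P\le\zeta/4$ for all $k$. For $z\in C_h$ we have $\langle\nu(t_k),z-x^k\rangle\le[h(z)-\inf h]/R$. Hence $g(t_k,x^k)\to0$ and $\operatorname{dist}(x^k,F(t_k))\to0$ as $R\to\infty$. For large $R$, $c_k\ge1$ and (6.1) holds at $(t_k,x^k,p^k)$. □

**Lemma 6.2.** Let $E$ be an affine set and $B$ a box with $E\cap\operatorname{int}B\cap\operatorname{ri}C_h\ne\emptyset$. Put $\tilde h=h+\delta_{E\cap B}$. Then $\operatorname{cl}C_{\tilde h}=\operatorname{cl}C_h\cap E\cap B$. If $C_f\subset E$, every run for $\tilde h$ that stays in $\operatorname{int}B$ gives a run for $h$ with the same points, stepsizes and errors.

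*Proof.* The first claim follows from [Roc70, Thm 6.5]. By [Roc70, Thm 23.8], at points of $E\cap\operatorname{int}B$ each subgradient of $\tilde h$ differs from a subgradient of $h$ by a vector normal to $E$. Such changes in $p^k$ preserve (3.1), since $C_f\subset E$. □

A closed convex set is *locally polyhedral* if its intersection with every box is a polytope or is empty.

**Theorem 6.3.** Suppose $\operatorname{cl}C_h$ is not locally polyhedral. Then there are a closed convex $f$ with compact domain, stepsizes $c_k\ge1$, errors $\epsilon_k\to0$ and a run such that
$$f_*=\min f=0,\qquad\limsup_kf_k=1.$$

*Proof.* Let $C=\operatorname{cl}C_h$. Choose a box $B_0$ such that $C\cap B_0$ is not a polytope, and enlarge it so that its interior contains a point $o\in\operatorname{ri}C$.

By a theorem of Klee [Kle59], a compact convex set of dimension at least two is a polytope if all its two-dimensional sections through a fixed relative interior point are polygons. So there is a plane $E\subset\operatorname{aff}C$ through $o$ such that $C\cap B_0\cap E$ has infinitely many extreme points. Take a box $B$ with $B_0\subset\operatorname{int}B$, and let $P=C\cap B\cap E$. Below, boundaries are taken in $E$.

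Each edge of the polygon $B_0\cap E$ contains at most two of these extreme points, and the others are extreme in $P$. By Straszewicz's theorem [Roc70, Thm 18.6], the exposed points of $P$ accumulate at some $e_\infty\in B_0$. Select distinct exposed points $e_0,e_1,\dots$ that move monotonically to $e_\infty$ along a boundary arc contained in $\operatorname{int}B$. No $e_j$, including $e_\infty$, is interior to an edge of $P$.

Choose $u_j\in[0,1]$ with $u_0=0$ and $u_{j+1}-u_j\to0$, taking each of the values $0$ and $1$ infinitely often. Define $\varphi$ on $\operatorname{bd}P$ as follows: $\varphi(e_j)=u_j$, $\varphi$ is affine in arc length between $e_j$ and $e_{j+1}$, and $\varphi=0$ elsewhere. Then $\varphi$ is lower semicontinuous, continuous except at $e_\infty$, and affine on each edge.

Let $f$ be the convex hull of $\varphi$. Its epigraph is the convex hull of the compact set $\{(z,a):\varphi(z)\le a\le1\}$ plus a vertical ray. So $f$ is closed, $C_f=P$ and $0\le f\le1$ on $P$. Since $\varphi$ is affine on edges, $f=\varphi$ on $\operatorname{bd}P$.

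Moreover, $f|_P$ is continuous at each boundary point $z\ne e_\infty$. Indeed, if $x\to z$ in $P$, then $x=\lambda o+(1-\lambda)z'$ with $\lambda\to0$ and $z'\to z$ in $\operatorname{bd}P$, and $f(x)\le\lambda+(1-\lambda)\varphi(z')$. As $\operatorname{ri}P\subset C_h$ and $f(e_0)=0$, we get $f_*=0$.

Pick $j_1<j_1'<j_2<j_2'<\cdots$ with $u_{j_\mu}=0$ and $u_{j'_\mu}=1$. Let $\nu(t)$ turn, parallel to $E$ and in the sense of the arc, from a vector exposing $e_{j_\mu}$ to one exposing $e_{j'_\mu}$. Each face $F(t)$ lies between $e_j$ and $e_{j+1}$ for some $j_\mu\le j<j'_\mu$. Apply Lemma 6.1 to $\tilde h=h+\delta_{E\cap B}$, with $\zeta$ small. It gives a finite run in $\operatorname{int}B$ whose first value is at most $1/\mu$, whose last value is at least $1-1/\mu$, and whose errors are at most $\sup_{j\ge j_\mu}|u_{j+1}-u_j|+1/\mu$.

Join the end of the $\mu$th run to the start of the next by one step, with $c_k\ge1$ so large that $|p^k|\operatorname{diam}P\le1/\mu$. Since $f\ge0$ and $f_k\le1/\mu$, we have $p^k\in\partial_{2/\mu}f(x^k)$. Lemma 6.2 turns the resulting infinite run into a run for $h$. □

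The theorem applies, for instance, to the log-determinant and von Neumann kernels on semidefinite matrices of order at least two.

**Corollary 6.4.** Let $P$ be a nonempty compact convex set. There is a kernel with $\operatorname{cl}C_h=P$ for which $\epsilon_k\to0$ always implies $f_k\to f_*$ iff $P$ is a polytope.

*Proof.* Necessity is Theorem 6.3. For a polytope, add the logarithmic barrier of its facets to the indicators of the equations of its affine hull. This is a ridge kernel, so Theorem 5.4 applies. □

**Theorem 6.5.**

- (a) If $h=|\cdot|^2/2$, then $n\le\kappa(h)\le2n+2$.
- (b) Let $E$ be an affine set meeting $\operatorname{ri}C_h$. If $P=E\cap\operatorname{cl}C_h$ is a polytope whose graph contains a simple path with $N$ edges, then $\kappa(h)\ge N$.
- (c) If $\operatorname{cl}C_h$ is a box, then $\kappa(h)\ge2^n-1$. If $\operatorname{cl}C_h=\mathbb R^n_+$, then $\kappa(h)\ge2^{\lfloor n/2\rfloor}-1$.

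*Proof.* (a) The upper bound is Lemma 5.3(c). Let $e_1,\dots,e_n$ be linearly independent unit vectors with pairwise negative inner products. The points $x^k=\sum_{i=k+1}^nR^{-i}e_i$, $0\le k\le n$, span a simplex. Let $f$ be affine on it with $f(x^k)=k$, and infinite elsewhere.

With $\zeta>0$ and $c_k=R^{-2k}/\zeta$, we get $p^k=\zeta R^ke_k$. The product $\langle p^k,x^j-x^k\rangle$ equals $\zeta$ for $j=k-1$. As $R\to\infty$, it tends to $-\infty$ for $j<k-1$ and to $0$ for $j\ge k$. Hence $p^k\in\partial_{1+\zeta}f(x^k)$ for large $R$, and $\kappa(h)\ge n/(1+\zeta)$. Let $\zeta\downarrow0$.

(b) Assign the values $0,1,\dots,N$ to the successive vertices of the path and $0$ to the other vertices. The convex hull $f$ of these data is polyhedral, takes the assigned values, and is affine on edges.

Let $\nu$ be piecewise linear, passing in turn through vectors that expose the first vertex, the first edge, the second vertex, and so on. Each $F(t)$ is then a vertex or an edge of the path. Apply Lemma 6.1 with $\epsilon=1$ to the kernel $\tilde h$ of Lemma 6.2, where $P\subset\operatorname{int}B$, and let $\zeta\downarrow0$.

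(c) The graph of a cube has a Hamiltonian path. For the orthant, let $n'=\lfloor n/2\rfloor$. Define $E$ by $x_i+x_{n'+i}=1$ for $i\le n'$, together with $x_n=1$ if $n$ is odd. Then $P$ is an $n'$-dimensional box in $E$. □

**Remark 6.6.** For both entropies, Theorem 6.5 and Lemma 5.3 give
$$2^{\lfloor n/2\rfloor}-1\le\kappa(h)\le2^n(n+1)^{2n+2}.$$
Thus $\ln\kappa(h)$ is determined up to a factor of order $\ln n$; we have not closed this gap. The examples in this section use specially chosen stepsizes, and the objective in Theorem 6.3 is discontinuous at one boundary point. By Theorem 4.5(b), a polyhedral domain alone does not make vanishing errors sufficient.

## 7 Multiplier methods

Consider a convex program with $m$ inequality constraints, Lagrangian $L$ and dual function $d$. Let $\pi^k$ and $z^k$ be the multipliers and primal points of the inexact multiplier method [Kiw95, Alg. 7.4], under Assumptions 7.1 and 8.1 of that paper. Its inner minimizations stop when $L(z^k,\pi^k)\le d(\pi^k)+\epsilon_k$.

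By [Kiw95, (7.4)–(7.5) and Rem. 8.2], the multipliers form a run for $f=-d$ and the kernel $h+\delta_{\mathbb R^m_+}$, and $f_*=-\sup d$.

**Corollary 7.1.** In this setting, let $h$ be separable and $\epsilon_k\to0$. Then $d(\pi^k)\to\sup d$, and every limit point of $\{\pi^k\}$ maximizes $d$. Under Slater's condition, $\{\pi^k\}$ is bounded.

*Proof.* The kernel $h+\delta_{\mathbb R^m_+}$ is separable, so Theorem 5.4(b,c) applies. Slater's condition makes the upper level sets of $d$ bounded. □

**Remark 7.2.** The corollary covers the exponential, cubic and shifted barrier methods of [Kiw95, §7]. It replaces the condition $\sum_{k\le l}s_k\epsilon_k/s_l\to0$ in the first assertion of [Kiw95, Thm 8.3] by $\epsilon_k\to0$.

For the shifted logarithmic barrier method, [Kiw95, Thm 9.16] shows that every limit point of the averages $\sum_{k\le l}c_kz^k/s_l$ solves the program, provided that $\epsilon_k\to0$, $\inf_kc_k>0$ and $d(\pi^k)$ has a finite limit. By the corollary and weak duality, the last hypothesis holds whenever the program is feasible.

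## A Appendix

**Proof of Lemma 4.3.** Each $A^l_{ji}$ is a convex combination of $v^l_{j+1}+\epsilon_{j+1}$ and, if $i>j+1$, of $A^l_{j+1,i}\ge v^l_{j+1}$. Hence $v^l_j$ is nonincreasing in $j$.

For $0\le w\le W_l(\Delta)$, define $u^{l,w}_k=\max\{w-v^l_k,0\}$ for $k\le l$, and $u^{l,w}_k=0$ for $k>l$. We claim that this sequence is admissible. By (4.1)–(4.2), the nondecreasing numbers $\hat u_k=w-v^l_k$ satisfy (4.4) for indices up to $l$. Taking positive parts preserves (4.4a). If some $\hat u_j\le0$, let $j_0$ be the last such index. Then (4.4b) for $\hat u$ at $j_0$ gives
$$\sum_{k=j_0+1}^ic_k(\epsilon_k-u^{l,w}_k)\ge0\qquad(j_0<i\le l).$$
This yields (4.4c), and also (4.4b) for $j\le j_0$; for $j>j_0$ nothing has changed. The zero terms with $k>l$ preserve all three conditions. The claim follows, and $w=W_l(\Delta)$ gives the first assertion.

Now suppose $W_l(\Delta)\ge2w>0$ for all $l$ in an infinite set $\mathcal N$. There are two cases.

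Suppose first that for every $j$ there is $l\in\mathcal N$ with $l>j$ and $v^l_j\ge w$. Starting from $j_1=1$, choose such an $l_\mu$ for $j_\mu$, and put $j_{\mu+1}=l_\mu+1$. The sequence $u^{l_\mu,w}$ vanishes outside $(j_\mu,l_\mu]$ and equals $w$ at $l_\mu$. Let $u$ be the sum of these sequences. It agrees with $u^{l_\mu,w}$ on $[j_\mu,j_{\mu+1}]$, so (4.4a) holds, and
$$\sum_{k=j_\mu+1}^ic_k(\epsilon_k-u_k)\ge0\qquad(j_\mu<i\le j_{\mu+1}).$$
Splitting the sums in (4.4b,c) at the indices $j_\mu$ shows that $u$ is admissible. Clearly $\limsup_ku_k=w$.

Otherwise there is $j$ such that $v^l_j<w$ for all $l\in\mathcal N$ with $l>j$. For these $l$, the sequence $u^{l,2w}$ takes values in $[0,2w]$ and is at least $w$ on $[j,l]$. A pointwise limit along a subsequence is admissible, and is at least $w$ from $j$ on. □

**Proof of Lemma 5.3(b).** Take $K=m(m+1)+1$ and $N=[2m(m+1)]^m$, so that $NK\le2^m(m+1)^{2m+2}$. Suppose the conclusion of Lemma 5.2 holds.

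By [Roc70, Thms 23.8–23.9], $\gamma^{k_i}=\sum_rg^i_ra^r$ with $g^i_r\in\partial\psi_r(\langle a^r,x^{k_i}\rangle)$. For $0\le i\le N$, put
$$\xi^i_r=\langle a^r,x^{k_i}-x^l\rangle,\qquad q^i_r=g^i_r-g^{N+1}_r,$$
$$H_r(t)=\psi_r(\langle a^r,x^l\rangle+t)-\psi_r(\langle a^r,x^l\rangle)-g_r^{N+1}t.$$
Then $H_r\ge0=H_r(0)$, $q^i_r\in\partial H_r(\xi^i_r)$, and $\sum_rH_r(\xi^i_r)=d(i,N+1)\le\tau_i$. The subgradient inequality gives
$$q^j_r(\xi^i_r-\xi^j_r)\le\tau_i\qquad\text{for all }i,j\le N\text{ and all }r. \tag{A.1}$$

Let $T(j,i)=\sum_rq^i_r(\xi^i_r-\xi^j_r)$. By (2.1), $T(j,i)=d(j,i)-d(j,N+1)+d(i,N+1)$. So (5.1)–(5.2) imply
$$T(j,i)>m(m+1)\tau_i,\qquad T(j,i')\le T(j,i)+\tau_i\qquad(j<i<i'\le N), \tag{A.2}$$
where the first inequality also holds for $i=N$.

Since $\xi^i_rq^i_r\ge0$, each $i$ has a sign vector that makes all $\xi^i_r$ and $q^i_r$ nonnegative. Some sign vector serves a set $I$ of more than $[m(m+1)]^m$ indices. Changing signs accordingly preserves (A.1), $T$ and monotonicity. We may therefore assume $\xi^i,q^i\ge0$ for $i\in I$.

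For $i\in I$, define two indices.

- $\alpha^i_r$ is the last $i'\in I$ with $i'\ge i$ and $\xi^{i'}_r\ge\xi^i_r$.
- $\beta^i_r$ is the last $i'\in I$ with $i'>i$ and $q^{i'}_r>(m+1)q^i_r$. If there is none, $\beta^i_r=i$.

By monotonicity, $\beta^i_r\le\alpha^i_r$. Label $i$ by the numbers
$$\mu_s=\#\{s':\alpha^i_{s'}\ge\alpha^i_s\},\qquad\nu_r=\begin{cases}\#\{s':\alpha^i_{s'}\ge\beta^i_r\}&\text{if }\beta^i_r>i,\\0&\text{otherwise.}\end{cases}$$
The label determines whether $\beta^i_r>i$. When this holds, it also determines whether $\alpha^i_s\ge\beta^i_r$, since that is equivalent to $\mu_s\le\nu_r$. There are at most $[m(m+1)]^m$ labels, so two indices $j<i$ in $I$ share one.

Let $t_s=q^i_s(\xi^i_s-\xi^j_s)$ and $t_s^-=\max\{-t_s,0\}$, and let $t_r$ be the largest $t_s$. By (A.2),
$$t_r>(m+1)\tau_i>0. \tag{A.3}$$
Thus $\xi^i_r>\xi^j_r$, and comparison with (A.1) gives $q^i_r>(m+1)q^j_r$. Hence $\beta^j_r\ge i>j$. Since the labels agree, $i':=\beta^i_r>i$. Then $q^{i'}_r>(m+1)q^i_r$ and $\xi^{i'}_r\ge\xi^i_r$, so
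$$q^{i'}_r(\xi^{i'}_r-\xi^j_r)>(m+1)t_r. \tag{A.4}$$

We claim that for $s\ne r$,
$$q^{i'}_s(\xi^j_s-\xi^{i'}_s)\le t_s^-+\tau_i. \tag{A.5}$$
If $\alpha^i_s\ge i'$, equality of the labels gives $i'':=\alpha^j_s\ge\beta^j_r\ge i$. As $\xi^j_s\le\xi^{i''}_s$, (A.1) bounds the left side of (A.5) by $\tau_{i''}\le\tau_i$.

If $\alpha^i_s<i'$, then $\xi^{i'}_s<\xi^i_s$, and so $0\le q^{i'}_s\le q^i_s$. The left side of (A.5) equals $q^{i'}_s(\xi^j_s-\xi^i_s)+q^{i'}_s(\xi^i_s-\xi^{i'}_s)$. The first term is at most $t_s^-$, and the second is at most $\tau_i$ by (A.1). This proves the claim.

Combining (A.4), (A.5) and (A.2), we obtain
$$(m+1)t_r-\sum_st_s^--(m-1)\tau_i<T(j,i')\le T(j,i)+\tau_i\le mt_r-\sum_st_s^-+\tau_i.$$
Hence $t_r<m\tau_i$, which contradicts (A.3). □
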